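# Estimating the best attainable ROC volume in multinomial logistic models: root-n rates under verification bias and a conditional computational barrier at four classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a disease with $K$ ordered classes, the accuracy of a diagnostic score is summarized by the volume, or hypervolume, under its ROC surface. We study the largest volume $\mu^*$ that any combination of given markers can attain. The markers are bounded, the disease follows a multinomial logistic model with bounded coefficients, and disease status is missing at random with verification probabilities bounded away from zero. For every $K$, a full imputation estimator of $\mu^*$ attains the minimax rate $n^{-1/2}$. Its limit law is obtained when the logistic parameter is identified and interior. For three classes the rate is attained in polynomial time. For four or more classes and at least three markers, no polynomial-time estimator attains any polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, the best polynomial-time rate lies between two powers of $1/\log n$. These worst-case bounds hold even if the disease model is known and every subject is verified, and they also apply to constructing a nearly optimal score. With four classes and three markers, smoothness of the marker density does not restore a polynomial rate unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

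**Keywords:** verification bias, ROC surface analysis, marker combination, minimax rate, computational complexity.

## 1. Introduction

A diagnostic test for a disease with $K$ ordered classes should give higher values to subjects in higher classes. Consider the probability that it correctly orders $K$ independent subjects, one from each class. This is the area under the ROC curve (AUC) when $K=2$, the volume under the ROC surface (VUS) when $K=3$, and the hypervolume under the ROC manifold (HUM) in general [1, 2].

Often the true class is verified for only some subjects, and an analysis confined to them is biased. Alonzo and Pepe [3] corrected this bias for two classes. To Duc, Chiogna and Adimari [4] gave imputation and weighting estimators for three.

These methods evaluate a test that is already given. The applications in [4] raise a further question. One evaluates the marker CA125, with a second marker and age serving only as covariates. The other evaluates a fixed combination of six gene expression levels. Is a modest VUS due to the markers, or to the way they are used? The benchmark that answers this is $\mu^*$, the largest HUM of any score built from the available measurements.

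For two classes the risk score is optimal, by the Neyman–Pearson lemma [5], and inference on the best AUC is available [6]. For more classes, Clémençon, Robbiano and Vayatis [7] identify the optimal scores when all adjacent likelihood ratios order the subjects in the same way. Uematsu and Lee [8] treat pairwise misranking costs. Work on maximizing the HUM itself has concentrated on linear combinations [9, 10], using smoothing or global search to cope with an irregular objective [11, 12]. Feng, Hong, Li and Wei [13] estimate the volume obtained when each operating point may use its own classification rule. That volume need not belong to any single score.

In this paper we study estimation of $\mu^*$ under the disease model used in [4], a multinomial logistic model with bounded markers. We impose no ordering of likelihood ratios and no restriction on the form of the score. Under assumptions (A1)–(A4) below, the worst-case rates are as follows.

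| | No limit on computation | Polynomial time |
|---|---|---|
| $K=3$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $K\ge4$, at least three markers | $n^{-1/2}$ | between $(\log n)^{-c_0}$ and $(\log n)^{-1}$ |

Here $c_0$ is an absolute constant, and the logarithmic lower bound assumes the randomized exponential time hypothesis. The same upper bounds, and the same computational lower bound, hold for the HUM lost by a test learned from the data.

The second row is the main result. Gaps between statistical and polynomial-time rates are familiar in high-dimensional problems [14, 15]. Here the gap is exponential, and it occurs for a scalar parameter with four classes, three markers and a known disease model.

Section 2 gives notation and two basic lemmas. Section 3 presents the estimator and its asymptotic theory, and Section 4 treats polynomial-time estimation. Two illustrations of the limit law are given in Section 5, and conclusions in Section 6.

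## 2. Background

### 2.1. Notation and assumptions

Fix $K\ge3$ and $d\ge1$. Let $D\in\{1,\dots,K\}$ be the disease class and $V$ the verification indicator. Let $X\in\mathbb R^d$ collect all test results and covariates, which we call markers. We observe $(X_i,V_i,V_iD_i)$, $i=1,\dots,n$, and assume the following.

- **(A1)** The subjects are iid, and $V$ is independent of $D$ given $X$.
- **(A2)** $\pi(X)=\Pr(V=1\mid X)\ge\pi_0>0$. Otherwise $\pi$ is unrestricted.
- **(A3)** $X\in[-1,1]^d$. Otherwise its law $P$ is unrestricted.
- **(A4)** $\Pr(D=k\mid X=x)=\rho_k(x;\tau)\propto\exp\{\tau_k^\top(1,x)\}$. Here $\tau_1=0$, and the other coefficients lie in $[-\bar\tau,\bar\tau]$ for a known $\bar\tau>1$.

Call this model $\mathcal M$ and its parameter box $\mathcal T$. Unless stated otherwise, positive constants $c,C$ depend only on $K,d,\bar\tau,\pi_0$.

Put $\theta_k=\Pr(D=k)$ and $\ell_k=\rho_k/\theta_k$. There is an integer $b$ such that $\rho_k\ge1/b$ throughout the model, so $1/b\le\ell_k\le b$.

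A *test* $S$ is any real function of $X$ and of independent randomization. Its class distribution functions are
$$F_k(t)=\mathbb E\{\ell_k(X)\mathrm I(S\le t)\},\qquad k=1,\dots,K.$$
Its HUM is $\mu(S)=\mu(F)=\Pr(S_1<\dots<S_K)$, where the $S_k\sim F_k$ are independent and ties are broken at random. The parameter of interest is
$$\mu^*=\mu^*(P,\tau)=\sup_S\mu(S).$$
The *regret* of $S$ is $\mu^*-\mu(S)$.

A test is *standard* if it is uniform on $[0,1]$ in the population. Breaking ties and applying the population distribution function makes any test standard without changing its HUM. The class densities of a standard test lie between $1/b$ and $b$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2([0,1];\mathbb R^K)$.

### 2.2. Two properties of the HUM

**Lemma 2.1.** *Let $F,F'$ be $K$-tuples of distribution functions on $[0,1]$. If every $F_k$ has density at most $b$, then $|\mu(F)-\mu(F')|\le8b\sqrt K\,\|F-F'\|$.*

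*Proof.* Couple $S_k\sim F_k$ and $S_k'\sim F_k'$ by quantiles, independently over $k$. Then $d_k=|S_k-S_k'|$ has mean $\int|F_k-F_k'|$. The two ordering events agree unless $|S_k-S_{k+1}|\le2\max(d_k,d_{k+1})$ for some $k$. By independence and the density bound, each such event has probability at most $4b(\mathbb Ed_k+\mathbb Ed_{k+1})$. Sum over $k$. ∎

For a continuous $g:[0,1]\to\mathbb R^K$, let $\varphi_g(a)=\max_t a^\top g(t)$. For a test with continuous class distributions on $[0,1]$, let
$$g^S_k(t)=\Pr(S_1<\dots<S_{k-1}<t<S_{k+1}<\dots<S_K).$$
If $S$ is standard, each $g_k^S$ is $2b$-Lipschitz.

**Lemma 2.2.** *The set $\mathcal S^*$ of optimal standard tests is nonempty. Every optimal test with continuous class distributions on $[0,1]$ satisfies*
$$\ell(X)^\top g^S(S)=\varphi_{g^S}(\ell(X))\quad\text{almost surely.}\tag{2.1}$$

*Proof.* Identify a standard test with the joint law of $(X,S)$. These laws have fixed marginals and form a weakly compact set. Along a convergent sequence, $\mathbb E\{f(X)\mathrm I(S\le t)\}$ converges uniformly in $t$ for every bounded measurable $f$. To see this, approximate $f$ in $L^1(P)$ by continuous functions and use equicontinuity in $t$. Hence $\mu$ is continuous, by Lemma 2.1, and attains its maximum.

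Let $S$ be optimal, and let $t(x)$ be the least maximizer of $\ell(x)^\top g^S(t)$. Using $t(X)$ with probability $\epsilon$, and $S$ otherwise, gives HUM
$$\mu^*+\epsilon\{\mathbb E\varphi_{g^S}(\ell(X))-K\mu^*\}+O(\epsilon^2).$$
Thus $\mathbb E\varphi_{g^S}(\ell(X))\le K\mu^*=\mathbb E\{\ell(X)^\top g^S(S)\}$, which proves (2.1). ∎

## 3. Proposal

### 3.1. Full imputation

Fit the disease model to the verified subjects by
$$\hat\tau=\arg\min_{\tau\in\mathcal T}\Big\{-\sum_{i=1}^nV_i\log\rho_{D_i}(X_i;\tau)+\tfrac12|\tau|^2\Big\}.$$
Let $P_n$ be the empirical law of the markers of all $n$ subjects, and put $\hat\ell_k=\rho_k(\cdot;\hat\tau)/P_n\rho_k(\cdot;\hat\tau)$.

For $K=3$, the HUM of a given test under $(P_n,\hat\tau)$ is the full imputation (FI) estimator of [4], apart from terms with repeated indices. We propose its maximum over all tests,
$$\hat\mu=\mu^*(P_n,\hat\tau).\tag{3.1}$$

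### 3.2. Rate of convergence

Empirical HUMs do not converge uniformly over all tests. We compare instead the sets of attainable class distributions, whose support functions are indexed by one-dimensional curves. The same principle underlies the adaptation of empirical optimal transport to the simpler marginal [16].

Let $\mathcal C(P,\tau)$ be the convex set of tuples $F$ produced by tests with values in $[0,1]$. Let $\mathcal F$ consist of the functions $x\mapsto\varphi_g(\rho(x;\tau))$, where $\tau\in\mathcal T$ and $g$ is absolutely continuous with $\sup_t|g(t)|$ and $\|g'\|$ at most $2b\sqrt K$. Write $\|P-P'\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-P'f|$.

**Lemma 3.1.** *Both $|\mu^*(P,\tau)-\mu^*(P',\tau')|$ and the Hausdorff distance between $\mathcal C(P,\tau)$ and $\mathcal C(P',\tau')$ are at most*
$$C\big\{\|P-P'\|_{\mathcal F}+P|\rho(\cdot;\tau')-\rho(\cdot;\tau)|\big\}.\tag{3.2}$$

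*Proof.* For $\|h\|\le1$ put $g(t)=\int_t^1h$. A test with class distributions $F$ has $\langle h,F\rangle=\mathbb E\{\ell(X)^\top g(S)\}$. Hence the support function of $\mathcal C(P,\tau)$ is $P\varphi_g(\ell)$. By convexity, the Hausdorff distance equals
$$\sup_{\|h\|\le1}|P\varphi_g(\ell)-P'\varphi_g(\ell')|,$$
where $\ell'$ corresponds to $(P',\tau')$.

The function $\varphi_g(\ell')$ belongs to $\mathcal F$, and $\varphi_g$ is 1-Lipschitz. The distance is therefore at most $\|P-P'\|_{\mathcal F}+P|\ell'-\ell|$. The prevalences are bounded below and each $\rho_k(\cdot;\tau')$ belongs to $\mathcal F$, so this is bounded by (3.2).

Finally, approximate an optimal standard test of either model by a test of the other, and apply Lemma 2.1. ∎

A ball of the Sobolev space $W^{1,2}[0,1]$ has $\epsilon$-entropy $O(1/\epsilon)$ in the supremum norm [17]. The same then holds for $\mathcal F$. If a class has this entropy and its functions are bounded by $r\le C$, Dudley's inequality [18, Section 2.14] gives
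$$\mathbb E\sup_f|(P_n-P)f|\le C\sqrt{r/n}.\tag{3.3}$$

**Theorem 3.2.** *Under (A1)–(A4), for every $K\ge3$ and $d\ge1$,*
$$\frac c{\sqrt n}\le\inf_{\tilde\mu}\sup_{\mathcal M}\mathbb E|\tilde\mu-\mu^*|\le\sup_{\mathcal M}\mathbb E|\hat\mu-\mu^*|\le\frac C{\sqrt n}.$$
*Moreover, a test with mean regret at most $C/\sqrt n$ can be learned from the data.*

*Proof.* Koren and Levy [19, Theorem 1] consider a bounded, smooth, exp-concave loss on a convex set of fixed dimension. They show that minimizing the summed loss plus a bounded, 1-strongly convex penalty gives mean excess risk $O(1/n)$, uniformly in the distribution.

Our loss qualifies. It is zero when $V=0$, and otherwise it is smooth and strongly convex in the bounded linear predictors. By (A1), its excess risk is the $\pi$-weighted Kullback–Leibler divergence. Then (A2) and Pinsker's inequality give
$$\mathbb E\,P|\rho(\cdot;\hat\tau)-\rho(\cdot;\tau)|\le C/\sqrt n.$$
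Lemma 3.1 and (3.3) prove the upper bound.

For the lower bound, take $\pi\equiv1$ and two points with different disease probabilities, having masses $p$ and $1-p$. The optimum $\mu^*(p)$ is continuous, and $\mu^*(0)=1/K!$. For the uninformative standard test, the $g_k^S$ are a common multiple of the Bernstein polynomials. Thus $a^\top g^S(t)$ is constant only if all entries of $a$ are equal. At $p=1/2$ this test violates (2.1), so $\mu^*(1/2)>1/K!$.

Choose $p_0\in(0,1/2)$ with $\mu^*(p_0)<\mu^*(1/2)$. Split $[p_0,1/2]$ into $\lceil\sqrt n\rceil$ equal intervals. On one of them $\mu^*$ changes by at least $c/\sqrt n$, while the two sample laws have bounded divergence. Le Cam's two-point bound applies.

The learned test is constructed in Appendix A. ∎

### 3.3. Asymptotic distribution theory

We now add one assumption.

- **(A5)** $\tau$ is interior to $\mathcal T$, and the covariance matrix of $X$ is nonsingular.

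Let $\zeta=V\partial_\tau\log\rho_D(X;\tau)$ and $\mathcal I=\mathbb E\zeta\zeta^\top$. Standard likelihood theory gives $\hat\tau-\tau=\mathcal I^{-1}n^{-1}\sum_i\zeta_i+o_p(n^{-1/2})$. For $S\in\mathcal S^*$ define
$$\xi_S(x)=\max_t\sum_k\ell_k(x)\{g_k^S(t)-\mu^*\},\qquad q_S=\mathbb E\sum_k\frac{\partial_\tau\rho_k(X;\tau)}{\theta_k}\{g_k^S(S)-\mu^*\},$$
and put $\psi_S=\xi_S(X)+q_S^\top\mathcal I^{-1}\zeta$. By (2.1), this is the influence function of the FI estimator for the fixed test $S$.

**Theorem 3.3.** *Under (A1)–(A5),*
$$\sqrt n(\hat\mu-\mu^*)=\sup_{S\in\mathcal S^*}\frac1{\sqrt n}\sum_{i=1}^n\psi_{S,i}+o_p(1)\ \xrightarrow{d}\ \sup_{S\in\mathcal S^*}\mathbb G_S,$$
*where $\mathbb G$ is a centered Gaussian process with covariance $\mathbb E\psi_S\psi_{S'}$.*

Limits of this form are classical when the objective obeys a uniform central limit theorem [20]. Here Lemma 3.1 takes the place of that condition.

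*Proof.* Partition the cube into finitely many cells of diameter at most $r$, and discard null cells. Let $p$ and $\hat p$ be the true and empirical cell probabilities. Let $\tilde P_n$ have cell probabilities $\hat p$ and the same conditional laws as $P$ within cells.

The members of $\mathcal F$ are uniformly Lipschitz. Applying (3.3) to the functions $f-\mathbb E(f\mid\text{cell})$ gives
$$\mathbb E\|P_n-\tilde P_n\|_{\mathcal F}\le C\sqrt{r/n}.\tag{3.4}$$
By Lemma 3.1, the same bound holds for $\mathbb E|\hat\mu-\mu^*(\tilde P_n,\hat\tau)|$.

For a fixed partition, the HUM of a test is a smooth function of $(p,\tau)$. Near the true value, its first and second derivatives are bounded uniformly over tests. At each parameter value it is continuous on the compact set of $P$-standard tests, as in Lemma 2.2. The bound on second derivatives then makes its gradient continuous on that set too.

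As the parameter tends to its true value, the maximizing tests approach $\mathcal S^*$. A Taylor expansion therefore gives
$$\mu^*(\tilde P_n,\hat\tau)-\mu^*=\sup_{S\in\mathcal S^*}\big\{(\tilde P_n-P)\xi_S+q_S^\top(\hat\tau-\tau)\big\}+o_p(n^{-1/2}).$$
Every $\xi_S$ belongs to $\mathcal F$ and has mean zero. Use (3.4) to replace $\tilde P_n$ by $P_n$, and let $r\downarrow0$. This proves the expansion. The limit follows because $\mathcal F$ is Donsker and the $q_S$ are bounded. ∎

## 4. Polynomial-time estimation

A *polynomial-time estimator* is a randomized algorithm that reads binary digits of the data and runs in time polynomial in $n$. A *polynomial-time learned test* also receives the markers of a new subject and returns a score in polynomial time. The model constants are fixed.

### 4.1. Attainable rates

**Theorem 4.1.** *Under (A1)–(A4), there are a polynomial-time estimator and a polynomial-time learned test whose mean absolute error and mean regret, uniformly over $\mathcal M$, are at most*

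1. *$C/\sqrt n$, if $K=3$;*
2. *$C/\log n$, for every $K$.*

*In the first case the estimator is within $C(\log n)/n$ of $\hat\mu$.*

*Proof.* Convex optimization gives $\hat\tau$ to accuracy $1/n$ in polynomial time. Rounding at this accuracy is negligible, by the proof of Lemma 3.1. By Theorem 3.2 and Appendix A, it remains to find a nearly optimal test under $(P_n,\hat\tau)$.

A test with $J$ levels is described by the probabilities $\kappa_{ij}$ of giving level $j$ to subject $i$. Its class probabilities are linear in $\kappa$.

For $K=3$, let
$$x_j=\Pr(S_1<j),\qquad y_j=\Pr(S_2=j),\qquad z_j=\Pr(S_3>j),$$
and define the concave function
$$\Psi(\kappa)=J^{-2/3}\sum_{j=1}^J(x_jy_jz_j)^{1/3}.$$
Hölder's inequality gives $\Psi^3\le\sum_jx_jy_jz_j\le\mu(S)$.

Conversely, cut an optimal standard test into $J$ intervals that contribute equally to $\hat\mu=\int F_1(1-F_3)\,dF_2$. This equal-volume device comes from proofs of the Brunn–Minkowski inequality [21]. For the resulting test,
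$$x_{j+1}y_jz_{j-1}\ge\hat\mu/J\quad(2\le j\le J-1),\qquad \min(x_2,z_{J-1})\ge\hat\mu/J.$$
Multiplying these inequalities gives $\prod_{j=2}^{J-1}x_jy_jz_j\ge(\hat\mu/J)^J$. The arithmetic–geometric mean inequality and $\hat\mu\ge1/6$ now give
$$\Psi^3\ge\hat\mu(1-2/J)^3(\hat\mu/J)^{2/(J-2)}\ge\hat\mu-C(\log J)/J.$$
Take $J=n$. The ellipsoid method [22, Section 4.3] maximizes $\Psi$ over the product of simplices, to accuracy $1/n$, in polynomial time.

For general $K$, take $J=\lceil\log n\rceil$. Enumerate the integer arrays $0=h_{k0}\le\dots\le h_{kJ}=J$ with increments at most $b$. There are at most $(b+1)^{KJ}=n^{O(1)}$ of them. For each array, use linear programming to look for a test on $\{1/J,\dots,1\}$ such that
$$|F_k(j/J)-h_{kj}/J|\le1/J\quad\text{for all }j,k.$$
By Lemma 2.1, its HUM is within $C/J$ of the HUM of the piecewise linear distributions defined by the array.

An optimal standard test, with class distributions $F^*$, supplies the feasible array $h_{kj}=\lfloor JF_k^*(j/J)\rfloor$. Thus the best test found is within $C/J$ of $\hat\mu$. ∎

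### 4.2. Four or more classes

Let $K\ge4$ and $d\ge3$. Let $\tau^\circ$ be the parameter for which $\rho(x)$ is proportional to
$$w(x)=\big(1,\ e^{x_1},\ e^{x_1+x_2},\ e^{x_1+x_2+x_3},\dots,e^{x_1+x_2+x_3}\big).$$
Let $\mathcal M^\circ\subset\mathcal M$ be the submodel with $\tau=\tau^\circ$ and $\pi\equiv1$. Only the marker distribution is unknown in this submodel.

The *randomized exponential time hypothesis* states that, for some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $q$ variables in time $O(2^{\epsilon q})$.

**Theorem 4.2.** *Let $K\ge4$ and $d\ge3$. Let $\mathcal R_n$ be the supremum over $\mathcal M^\circ$ of the mean absolute error of a polynomial-time estimator of $\mu^*$, or of the mean regret of a polynomial-time learned test.*

1. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $\limsup_n n^\alpha\mathcal R_n=\infty$ for every $\alpha>0$.*
2. *Under the randomized exponential time hypothesis, $\limsup_n(\log n)^{c_0}\mathcal R_n>0$, for an absolute constant $c_0$.*
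3. *Let $K=4$, $d=3$ and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every integer $\beta\ge1$ there is a constant $C_\beta$ such that the conclusion of part 1 holds with the supremum restricted to marker densities of $C^\beta$ norm at most $C_\beta$.*

The proof encodes the maximum cut of a graph in $\mu^*$. Throughout, $G$ is a multigraph with $m$ edges and no loops or isolated vertices, and $\mathrm{cut}(G)$ is the size of its largest cut.

The first step is an ordering problem in four dimensions. Put
$$\Omega(v,v')=v_1v_2'-v_2v_1'+v_3v_4'-v_4v_3'.$$
For an ordering $\sigma$ of finitely many vectors, let
$$\Lambda(\sigma)=\sum_{v\text{ before }v'}\Omega(v,v'),\qquad \Lambda^*=\max_\sigma\Lambda(\sigma).$$
Such sums occur in Haim-Kislev's formula for the symplectic capacity of a polytope [23]. Leipold and Vallentin [24] used them to prove NP-hardness when the dimension grows. We need hardness in dimension four.

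**Lemma 4.3.** *From $G$ one can compute in polynomial time $O(m)$ vectors in $\mathbb Z^4$ and integers $\Lambda_0$ and $M\ge8$ such that*
$$|\Lambda^*-\Lambda_0-M\,\mathrm{cut}(G)|\le M/8.$$
*The vectors have positive first coordinates, and their entries are bounded by a fixed polynomial in $m$.*

*Proof.* Number the vertices $1,\dots,q$, and put $N=q+m$, $M=8N^3$ and $Z=5MN$.

*Tokens.* Each vertex and each edge has a token, the vector $(0,0,1,\alpha)$. Its label is $\alpha=i$ for vertex $i$ and $\alpha=M+j$ for the $j$th edge.

*Slots.* List $2N$ slots in $q$ consecutive blocks. Block $i$ contains, in this order:

- a first slot owned by vertex $i$, with reward $-M\deg(i)/2$;
- one slot owned by each edge incident to $i$, with reward $-M(i-1)$;
- a last slot owned by vertex $i$, with reward $0$.

Every token thus owns two slots. Write $\alpha_s$ for the label of the owner of slot $s$, and $c_s\in[-MN,0]$ for its reward. Set $\alpha_s=c_s=0$ for $s=0$ and $s=2N+1$. Define
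$$z_s=(2Z\alpha_s,\ Z\alpha_s^2-c_s)\in\mathbb Z^2.$$

*Walls.* For $s=0,\dots,2N$, wall $s$ is the vector $(H,\ Hs,\ z_{s+1}-z_s)$. To choose $H$, let $\Sigma$ be the sum of $|v_3v_4'-v_4v_3'|$ over all pairs of tokens and walls, which does not depend on $H$. Take $H=1+\Sigma+2\max_s\|z_s\|_\infty$.

If wall $s$ precedes wall $s'$, their first two coordinates contribute $H^2(s'-s)$. Any order of the walls other than the natural one loses at least $2H^2$ there. The last two coordinates can recover at most $2\Sigma$. Hence an optimal ordering has its walls in natural order.

A token is then in position $s$ if exactly $s$ walls precede it, and we identify position $s$ with slot $s$. The last two coordinates of the preceding walls sum to $z_s$, and those of the following walls sum to $-z_s$. The interaction of a token of label $\alpha$ with all the walls is therefore
$$2\det\big(z_s,(1,\alpha)\big)=2Z\{\alpha^2-(\alpha-\alpha_s)^2\}+2c_s.\tag{4.1}$$

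Move a token from a position it does not own to one it owns. This raises (4.1) by at least $2Z-2MN=8MN$. It lowers the token's interaction with the other tokens by at most $4MN$. So, in an optimal ordering, every token occupies one of its own slots.

Consider any ordering with these two properties. Let $\chi_i=1$ if vertex $i$ uses its first slot, and $\chi_i=0$ otherwise. Let $i(e)$ be the endpoint whose block contains edge $e$.

Up to an error of at most $N$ per pair, two tokens of the same kind contribute $0$. To the same accuracy, a vertex and an edge contribute $M$ if the vertex comes first, and $-M$ otherwise. Exactly $i(e)-1+\chi_{i(e)}$ vertices precede $e$. Adding the rewards in (4.1) gives
$$\Big|\Lambda(\sigma)-\Lambda_0-M\sum_{e=\{i,j\}}\big(2\chi_{i(e)}-\chi_i-\chi_j\big)\Big|\le N^3=M/8.\tag{4.2}$$
Here $\Lambda_0$ is the contribution of the pairs of walls plus $2Z\sum_{\text{tokens}}\alpha^2-Mqm$.

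The best choice of $i(e)$ turns the summand into $|\chi_i-\chi_j|$. Maximizing over $\chi$ gives $\mathrm{cut}(G)$.

Finally, apply the map $v\mapsto(v_1+v_3,\ v_2,\ v_3,\ v_4-v_2)$. It preserves $\Omega$ and makes every first coordinate positive. All entries are polynomially bounded. ∎

The second step realizes this ordering problem within a small subpopulation.

**Lemma 4.4.** *Let $K\ge4$. From $G$ one can compute in polynomial time a law $P_G$ on finitely many dyadic points of $[-1,1]^3$, with rational masses, and rationals $\mu_G$ and $\gamma_G\ge m^{-c_0}/C$, such that*
$$|\mu^*(P_G,\tau^\circ)-\mu_G-\gamma_G\,\mathrm{cut}(G)|\le\gamma_G/3.$$
*The constant $c_0$ is absolute.*

*Proof.* Describe a population by a finite measure $\nu$, so that the law of $(X,D)$ is proportional to $w_k(x)\nu(dx)$. Then $\mu(S)=W(S)/\Theta$, where $\Theta=\prod_k\int w_k\,d\nu$ and
$$W(S)=\frac1{K!}\int\mathbb E\prod_{k=1}^Kw_k(x_{(k)})\,d\nu^{\otimes K}.\tag{4.3}$$
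Here $x_{(1)},\dots,x_{(K)}$ are the $K$ points sorted by their independently drawn scores.

Take $\nu=\nu_L+\delta\nu_0+\nu_R$, where the three supports increase in every coordinate in this order. If $x\le x'$ coordinatewise, then
$$w_k(x)w_{k+1}(x')\ge w_k(x')w_{k+1}(x).$$
So move the lower group to the bottom and the upper group to the top, keeping the order within groups. By adjacent transpositions, no product in (4.3) decreases. It suffices to consider such *sorted* tests.

For a sorted test, let $L_i$ be the weight of correctly ordered tuples of classes $1,\dots,i$ from $\nu_L$. Let $R_i$ be the corresponding weight for classes $i+1,\dots,K$ from $\nu_R$, and put $L_0=R_K=1$. Let $\bar a=\int w\,d\nu_0$, and let $p(x,x')$ be the probability that a subject at $x$ is placed before an independent subject at $x'$.

Split the correctly ordered $K$-tuples by their number of middle subjects. If there are exactly two, they have consecutive classes. Using $p(x,x')+p(x',x)=1$, we obtain, for $\delta|\bar a|\le1$,
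$$W(S)=T(L,R;\delta\bar a)+\frac{\delta^2}2\iint\omega\big(w(x),w(x')\big)\,p(x,x')\,d\nu_0\,d\nu_0+O(\delta^3|\bar a|^3),\tag{4.4}$$
where
$$T(L,R;y)=\sum_{i=0}^KL_iR_i+\sum_{k=1}^KL_{k-1}R_ky_k+\frac12\sum_{k=1}^{K-1}L_{k-1}R_{k+1}y_ky_{k+1},$$
$$\omega(a,a')=\sum_{k=1}^3L_{k-1}R_{k+1}(a_ka'_{k+1}-a_{k+1}a'_k).$$
Terms with $k\ge4$ vanish from $\omega$ because $w_4=\dots=w_K$. On the four-dimensional space $\{a:a_4=\dots=a_K\}$, the form $\omega$ has Pfaffian $(L_0R_2)(L_2R_4)>0$, so it is nondegenerate. This is where four classes are needed.

Now let $\nu_L$ and $\nu_R$ be unit masses at $\mp(\log2)(1,1,1)$. Then $L$ and $R$ are rational and do not depend on the test. Extend $u_1=(1,\dots,1)$ to a rational basis with $\omega(u_1,u_2)=\omega(u_3,u_4)=1$ and with the other pairs of basis vectors $\omega$-orthogonal. For each vector $v^{(j)}$ of Lemma 4.3, put
$$a^{(j)}=v^{(j)}_1u_1+\eta^2v^{(j)}_2u_2+\eta v^{(j)}_3u_3+\eta v^{(j)}_4u_4.$$
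Then $\omega(a^{(i)},a^{(j)})=\eta^2\Omega(v^{(i)},v^{(j)})$.

Choose a rational $\eta>0$, with $1/\eta$ polynomial in $m$, so that the sum of the last three terms has entries at most $1/4$ in absolute value. Consecutive entries of $a^{(j)}$ then have ratios in $[3/5,5/3]$. Hence $a^{(j)}=a_1^{(j)}w(x^{(j)})$ for a point $x^{(j)}$ strictly between the two outer atoms. Give $\nu_0$ mass $a_1^{(j)}$ at this point. The points are distinct, since no two vectors of Lemma 4.3 are parallel.

Drawing an independent score at each $x^{(j)}$ produces a random ordering $\sigma$. The double integral in (4.4) equals $\eta^2\mathbb E\Lambda(\sigma)$. Every fixed ordering is attainable, so its maximum is $\eta^2\Lambda^*$.

Choose a rational $\delta$ of order $\eta^2/|\bar a|^3$, small enough that the remainder in (4.4) is at most $\delta^2\eta^2M/16$. Put
$$\gamma_G=\frac{\delta^2\eta^2M}{2\Theta},\qquad \mu_G=\frac{T(L,R;\delta\bar a)+\delta^2\eta^2\Lambda_0/2}{\Theta}.$$
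The claimed inequality holds with $\gamma_G/4$ on the right. The exponents in the polynomial bounds do not depend on $K$, and $\Theta\le C$, so $\gamma_G\ge m^{-c_0}/C$.

The marker probabilities are rational. Keep them, and round the atoms to dyadic points with $O(1+\log m)$ digits. By the Lipschitz argument of Lemma 3.1, this changes $\mu^*$ by at most $\gamma_G/12$. ∎

*Proof of Theorem 4.2.* Set any markers beyond the third to zero. A sample of size $n$ from $(P_G,\tau^\circ)$ can be simulated, to total variation error $1/100$, in time polynomial in $n$ and $m$.

Run the estimator on this sample. For a learned test, also estimate its HUM from $n$ simulated $K$-tuples, to the same simulation accuracy. Apart from simulation error, the result estimates $\mu^*$ with mean absolute error at most $\mathcal R_n+n^{-1/2}$.

If this is below $\gamma_G/60$, Markov's inequality makes the error less than $\gamma_G/6$ with probability above $2/3$. By Lemma 4.4, rounding then recovers $\mathrm{cut}(G)$.

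If $\mathcal R_n=O(n^{-\alpha})$, a sample size polynomial in $m$ suffices. Maximum cut is NP-hard, which proves part 1.

For part 2, the sparsification lemma [25] lets us replace the number of variables by the number of clauses in the exponential time hypothesis. The reduction from 3-SAT through not-all-equal satisfiability to maximum cut has linear size [26, Chapter 9]. The hypothesis therefore excludes bounded-error algorithms for maximum cut with running time $O(2^{\epsilon_0m})$, for some $\epsilon_0>0$.

Suppose $\mathcal R_n=o((\log n)^{-c_0})$. For every $\epsilon>0$, the choice $n=\lceil2^{\epsilon m}\rceil$ then suffices for all large $m$. The running time is $2^{O(\epsilon m)}$, a contradiction.

Part 3 is proved in Appendix B. ∎

## 5. Two illustrations

Three and four classes also differ in the limit law of Theorem 3.3, and this difference needs no complexity hypothesis.

Suppose $\rho(X)$ has a density on the simplex. Let $S$ be optimal, with continuous, strictly increasing class distribution functions on $[0,1]$. The convex homogeneous function $\varphi_{g^S}$ is differentiable at $\ell(X)$ almost surely, so (2.1) gives
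$$g^S(S)=\nabla\varphi_{g^S}(\ell(X)).\tag{5.1}$$
Since $g_K^S$ is strictly increasing, $S$ is a nonrandom function of $X$.

### 5.1. Three classes: a normal limit

**Corollary 5.1.** *Assume (A1)–(A5), let $K=3$, and suppose $\rho(X)$ has a density. Then the optimal standard test $S$ is almost surely unique, and*
$$\sqrt n(\hat\mu-\mu^*)\xrightarrow{d}\mathcal N(0,\mathbb E\psi_S^2).$$
*The same limit holds for the polynomial-time estimator of Theorem 4.1.*

*Proof.* Take two optimal standard tests. Transform each by its own increasing homeomorphism $t\mapsto\int_0^tF_1(1-F_3)\,dF_2/\mu^*$. On the new scale write $x=F_1$, $z=1-F_3$ and $y$ for the class 2 density, so that $xyz=\mu^*$. Use tildes for the second test.

Choosing between the two tests by a fair coin gives VUS
$$\int_0^1\frac{x+\tilde x}2\,\frac{y+\tilde y}2\,\frac{z+\tilde z}2\,dt\ \ge\ \int_0^1\sqrt{xyz\,\tilde x\tilde y\tilde z}\,dt=\mu^*.$$
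This mixture is optimal, and hence nonrandom by (5.1). The transformed tests therefore coincide, and so do their standard versions. Apply Theorems 3.3 and 4.1. ∎

In this case, not knowing the optimal test costs nothing to first order.

### 5.2. Four classes: a biased limit

**Corollary 5.2.** *Let $K=4$ and $d=3$. For every $\beta\ge1$ there is a law satisfying (A1)–(A5), with a $C^\beta$ marker density, for which the limit in Theorem 3.3 has positive mean.*

*Proof.* Apply Lemma 4.3 to a single edge. For $|t|\le1/2$, add $tM/2$ to the reward of the first slot of vertex 1, and take $H$ large enough for all these $t$. This adds $tM\chi_1$ to the objective in (4.2). Every ordering within 1 of the optimum has $\chi_1\ne\chi_2$. It has $\chi_1=1$ at $t=1/2$ and $\chi_1=0$ at $t=-1/2$.

Embed these vectors in smooth populations $P_t$ as in Appendix B, with $r$ and $\delta$ small and fixed. By (B.2), the random ordering induced by any optimal test is within 1 of $\Lambda^*$ with probability at least $0.9$.

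For an arbitrary ordering, let $\chi_i$ indicate that vertex $i$ precedes the wall following its first slot. Then $\chi_1$ and $\chi_2$ involve disjoint pairs of scores and are independent. Hence $\Pr(\chi_1=1)\ne1/2$ for every optimal test.

Consider the set of $t$ for which some optimal test has this probability above $1/2$, and the set for which some optimal test has it below $1/2$. Both are nonempty, and together they cover $[-1/2,1/2]$. Both are closed, by weak compactness and the continuity of $P_t$ in total variation. They therefore intersect, and some $P_t$ has two different optimal standard tests $S$ and $S'$.

Suppose $\xi_S=\xi_{S'}$ almost surely. By homogeneity, $\varphi_{g^S}$ and $\varphi_{g^{S'}}$ then agree on an open cone that contains $\ell(X)$ almost surely. Equation (5.1) makes $S$ and $S'$ increasing functions of each other. Both are uniform, so they are equal, a contradiction.

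The score $\zeta$ is orthogonal to functions of $X$, so $\psi_S\ne\psi_{S'}$. Thus $\mathbb E\max(\mathbb G_S,\mathbb G_{S'})>0$. ∎

## 6. Conclusions

Under (A1)–(A4), the best attainable HUM can be estimated at the parametric rate from partially verified data, for any fixed number of classes. With three classes this takes polynomial time. With four or more classes and at least three markers, polynomial-time methods converge only logarithmically in the worst case, under the randomized exponential time hypothesis.

The two logarithmic exponents obtained here do not match. The lower bounds also leave open the cases of one or two markers, of densities bounded away from zero, and of particular families such as Gaussian markers.

## Appendix A: Construction of a test for new subjects

Use half of the data to compute $\hat\ell$ and a standard test whose empirical HUM is within $\epsilon$ of the maximum. Let $\hat F$ be its empirical class distributions. Condition on this half. The construction below is Blackwell's approachability strategy [27].

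By Lemma 3.1, some population test has class distributions close to $\hat F$. Rounding it to a grid of mesh $1/n$ moves these distributions by at most $C/\sqrt n$ in $L^2$. Hence there is a grid-valued test $S^\circ$ with
$$\big\|\mathbb E\{\hat\ell(X)\mathrm I(S^\circ\le\cdot)\}-\hat F\big\|\le\Delta,$$
where $\Delta$ depends on the first half and has mean at most $C/\sqrt n$.

Let $X_1',\dots,X_{n'}'$ be the markers of the second half, and set $e_0=0$. Successively, let $s_i(x)$ be the least grid value $s$ minimizing $\langle e_{i-1},\hat\ell(x)\mathrm I(s\le\cdot)\rangle$, and put
$$Y_i=\hat\ell(X_i')\,\mathrm I\{s_i(X_i')\le\cdot\},\qquad e_i=e_{i-1}+Y_i-\hat F.$$
Comparison with $S^\circ$ gives $\mathbb E\{\langle e_{i-1},Y_i-\hat F\rangle\mid\text{past}\}\le\Delta\|e_{i-1}\|$. Therefore $u=\max_i\mathbb E\|e_i\|^2$ satisfies $u\le2n'\Delta\sqrt u+Cn'$. It follows that
$$\mathbb E\|e_{n'}\|/n'\le2\Delta+C/\sqrt n.$$

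Give a new subject the score $s_I(X)$, where $I$ is drawn uniformly from $\{1,\dots,n'\}$. Its class distributions $F$ are within $P|\hat\ell-\ell|$ of the average of the $\mathbb E(Y_i\mid\text{past})$. By orthogonality of martingale differences, that average is within $C/\sqrt n$, in mean, of the average of the $Y_i$.

Averaging over both halves gives $\mathbb E\|F-\hat F\|\le C/\sqrt n$. Lemma 2.1 and the estimation bound of Theorem 3.2 then bound the mean regret by $\epsilon+C/\sqrt n$. Given $\hat F$, the construction takes polynomial time. ∎

## Appendix B: Smooth marker densities

We prove part 3 of Theorem 4.2, so $K=4$ and $d=3$. Let $\nu_L$ and $\nu_R$ have piecewise polynomial $C^\beta$ densities, compactly supported in $(-1,-0.8)^3$ and $(0.8,1)^3$.

Formula (4.4) still holds. The vectors $L$ and $R$ now depend on the ordering within the outer groups. They range independently over two compact sets, with entries bounded away from zero. We first show that the outer groups can be chosen so that near-optimality determines $L$ and $R$.

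**The outer groups.** Translating $\nu_L$ by a small vector $y$ and multiplying it by $\lambda>0$ multiplies $L_i$ by
$$t_i=\prod_{k\le i}\lambda w_k(y),\qquad i=1,\dots,4.$$
These vectors $t$ fill an open set. With $t_0=1$, the function
$$f(t)=\max_{L,R}\sum_{i=0}^4t_iL_iR_i$$
is convex. By Alexandrov's theorem it has a second-order expansion at almost every $t$. Fix the translation and scale at such a point, and relabel so that this point is $t=\mathbf1$. Let $(L^*,R^*)$ be a maximizer.

Suppose $\sum_iL_iR_i\ge f(\mathbf1)-\epsilon$. For small $h\in\mathbb R^4$,
$$f(\mathbf1)-\epsilon+\sum_{i=1}^4h_iL_iR_i\le f(\mathbf1+h)\le f(\mathbf1)+\sum_{i=1}^4h_iL_i^*R_i^*+C|h|^2.$$
Taking $|h|=\sqrt\epsilon$ gives $|L_iR_i-L_i^*R_i^*|\le C\sqrt\epsilon$ for $i\ge1$, and hence also for $i=0$.

Both $(L,R^*)$ and $(L^*,R)$ are attainable, so
$$\sum_i\Big(\sqrt{L_iR_i^*}-\sqrt{L_i^*R_i}\Big)^2\le2f(\mathbf1)-2\sum_i\sqrt{L_iR_iL_i^*R_i^*}\le C\sqrt\epsilon.$$
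The products $L_iR_i$ and the ratios $L_i/R_i$ are thus both controlled, and
$$|L-L^*|+|R-R^*|\le C\epsilon^{1/4}.\tag{B.1}$$

**The middle group.** Construct the vectors $a^{(j)}$ as in Lemma 4.4, using the form $\omega$ given by $(L^*,R^*)$. The basis is now real and need not be rational. Replace each atom of $\nu_0$ by a piecewise polynomial $C^\beta$ bump of the same mass and radius $r$. Distinct atoms are an inverse-polynomial distance apart, so the bumps can be kept disjoint.

An optimal sorted test maximizes $\sum_iL_iR_i$ to within $C\delta|\bar a|$. So does a maximizer of $T(L,R;\delta\bar a)$. For either choice of $(L,R)$ and any ordering rule in the middle group, (4.4) and (B.1) give
$$W(S)=T(L,R;\delta\bar a)+\frac{\delta^2}2\Big[\eta^2\mathbb E\Lambda(\sigma)+O\Big(|\bar a|^2\{r+(\delta|\bar a|)^{1/4}\}\Big)\Big].\tag{B.2}$$
Here $\sigma$ orders independent subjects, one drawn from each bump.

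Choose $r$ and then $\delta$ as sufficiently small inverse polynomials in $m$. We require the error inside the brackets to be at most $\eta^2M/8$, and we require $\delta|\bar a|r^{-3-\beta}\le1$. The second condition bounds the $C^\beta$ norm of the marker density by a constant $C_\beta$ that does not depend on $G$.

Write $T^*(y)=\max_{L,R}T(L,R;y)$. The conclusion of Lemma 4.4 now holds with $T^*(\delta\bar a)$ in the definition of $\mu_G$, with error $\gamma_G/4$, and with $1/\gamma_G$ bounded by a polynomial depending on $\beta$.

**The reduction.** Suppose $\mathcal R_n=O(n^{-\alpha})$ over these densities, and take $n$ polynomial in $m$. The fixed real constants of the construction, and the function $T^*$, may not be efficiently computable, so we supply them as advice.

The constants are needed to $O(\log m)$ digits. The function $T^*$ is Lipschitz on the unit ball of $\mathbb R^4$, so a table of polynomial size gives it to accuracy $\gamma_G/C$. This advice depends on $m$ but not on $G$.

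The marker density is Lipschitz. A dyadic histogram with polynomially many cells therefore approximates it to total variation error $1/(100n)$, and the sample can be simulated in polynomial time.

The argument of Section 4.2 now computes $\mathrm{cut}(G)$ in bounded-error polynomial time with polynomial advice. Since $\mathrm{BPP/poly}=\mathrm{P/poly}$, this gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
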